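# A Short Proof of the Generalization Bound for Bellman Residual Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of the double-sample empirical Bellman residual over a linear space, with no constraint or penalty on the parameter. Maillard, Munos, Lazaric and Ghavamzadeh (2010) proved that, for a large enough sample size $n$, the minimizer exists and its true residual exceeds its empirical residual by $O(1/\sqrt n)$. We give a short, self-contained proof of this theorem under the same assumptions. It bounds the deviation of one sample mean and then compares the minimizer with the zero function. No covering, chaining or symmetrization is needed, and both the sample-size requirement and the error term become smaller. A few more lines show that the excess residual is $O(1/n)$.

**Keywords:** Bellman residual minimization, double sampling, linear function approximation, generalization bounds, Hoeffding's inequality

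## 1. Introduction

Bellman residual minimization (Schweitzer and Seidmann, 1985; Baird, 1995) evaluates a policy $\pi$ by looking in a linear space $\mathcal F$ for a function with small residual $\mathcal B(f)=\|f-\mathcal T^\pi f\|_\mu^2$. A simulator that returns two independent successors of each sampled state provides an unbiased estimate $\mathcal B_n$ of $\mathcal B$. The main theorem of Maillard et al. (2010, Theorem 6) bounds $\mathcal B-\mathcal B_n$ at the minimizer of $\mathcal B_n$. The difficulty is that $\mathcal F$ is unbounded and $\mathcal B_n$ is not a sum of squares, so the minimizer could be very large or fail to exist.

**Motivation.** The original proof runs two chaining arguments. One treats the quadratic part of $\mathcal B_n$ and leads, through an eigenvalue estimate and the normal equations, to a ball containing the minimizer. The other gives uniform convergence on that ball. We know of no other proof of the full statement.

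The closest later results avoid the unconstrained problem. Duan et al. (2021, Theorem 4.1) analyze double sampling by Rademacher complexity, but assume a uniformly bounded class. Pires and Szepesvári (2012) bound the error of LSTD-type estimators deterministically in terms of the errors in their coefficients, and note that Hilbert-space concentration controls such errors in Frobenius norm. We use both of these ideas. Their estimators, however, are kept bounded by a penalty. Kang and Jang (2025) obtain an $O(1/n)$ rate for an entropy-regularized minimax variant, assuming that the iterates stay in a compact set.

**Contribution.** We write $\mathcal B_n$, rewards included, as a single quadratic form in an augmented parameter $\theta$. The matrix of this form is a sample mean. If it lies within $\varepsilon$ of its expectation, then $|\mathcal B-\mathcal B_n|\le\varepsilon\|\theta\|^2$ on all of $\mathcal F$. Since $\mathcal B$ grows like $\|\theta\|^2$, so does $\mathcal B_n$ when $\varepsilon$ is small. Hence a minimizer exists, and it has a bounded parameter because it does at least as well as $f=0$. This proves the theorem.

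The individual devices are classical. Augmenting the parameter is familiar from least squares (see, e.g., Catoni, 2016), and comparison with zero from regularized risk minimization (Steinwart and Christmann, 2008). The one concentration inequality we need is a case of Pinelis (1994), and we prove it in full.

Section 2 fixes notation. Section 3 proves the main theorem and bounds the excess residual. Section 4 applies the result to policy iteration, and Section 5 compares the proofs.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix, which is the Euclidean norm of its entries. Thus $\|uv^\top\|=\|u\|\|v\|$, and Cauchy–Schwarz gives $|u^\top Ev|\le\|E\|\|u\|\|v\|$.

Fix a Markov decision process with state space $\mathcal X$, finitely many actions, discount factor $\gamma\in(0,1)$, and rewards bounded in absolute value by $R_{\max}>0$. Let $\mu$ be a distribution on $\mathcal X$. The symbol $\|\cdot\|_\mu$ denotes the $L^2(\mu)$ norm and the operator norm that it induces on bounded measurable functions.

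**Value functions.** A deterministic policy $\pi$ has reward function $R^\pi$, transition operator $P^\pi$ and Bellman operator $\mathcal T^\pi f=R^\pi+\gamma P^\pi f$. Its value function is $V^\pi=(I-\gamma P^\pi)^{-1}R^\pi$. Put
$$C^\pi(\mu)=(1-\gamma)\,\|(I-\gamma P^\pi)^{-1}\|_\mu .$$

**Approximation space.** Let $\phi:\mathcal X\to\mathbb R^d$ be measurable with $L_{\max}=\sup_x\|\phi(x)\|<\infty$, and let $\mathcal F=\{f_\alpha=\phi^\top\alpha:\alpha\in\mathbb R^d\}$. Denote by $\nu$ the least eigenvalue of $\int\phi\phi^\top d\mu$.

**Assumption 1** *We have $\nu>0$ and $C^\pi(\mu)<\infty$.*

The first condition is the assumption of Maillard et al. (2010). Without the second, their required sample size is infinite. We abbreviate
$$L=(1+\gamma)L_{\max},\qquad \xi=\frac{\nu(1-\gamma)^2}{C^\pi(\mu)^2},\qquad \kappa=\frac{L^2}{\xi}.$$

## 3. Bellman Residual Minimization for Policy Evaluation

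### 3.1 The Empirical Bellman Residual as a Quadratic Form

The data are $n$ independent tuples $(X_i,R_i,Y_i,Y_i')$. Here $X_i\sim\mu$, $R_i=R^\pi(X_i)$, and, given $X_i$, the states $Y_i$ and $Y_i'$ are independent with law $P^\pi(\cdot|X_i)$. The **empirical Bellman residual** is
$$\mathcal B_n(f)=\frac1n\sum_{i=1}^n\big[f(X_i)-\gamma f(Y_i)-R_i\big]\big[f(X_i)-\gamma f(Y_i')-R_i\big].$$
Given $X_i$, the two brackets are independent and each has mean $(f-\mathcal T^\pi f)(X_i)$. Therefore $\mathbb E\,\mathcal B_n(f)=\mathcal B(f)$.

Define vectors in $\mathbb R^{d+1}$ by
$$\theta_\alpha=\begin{pmatrix}L\alpha\\ R_{\max}\end{pmatrix},\qquad U_i=\begin{pmatrix}(\phi(X_i)-\gamma\phi(Y_i))/L\\ -R_i/R_{\max}\end{pmatrix},$$
and define $U_i'$ in the same way from $Y_i'$. Both $U_i$ and $U_i'$ have norm at most $\sqrt2$. For $f=f_\alpha$, the two brackets equal $\theta_\alpha^\top U_i$ and $\theta_\alpha^\top U_i'$. With $M_n=\frac1n\sum_iU_iU_i'^\top$ and $M=\mathbb EM_n$, we therefore have
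$$\mathcal B_n(f_\alpha)=\theta_\alpha^\top M_n\theta_\alpha,\qquad \mathcal B(f_\alpha)=\theta_\alpha^\top M\theta_\alpha. \tag{1}$$

### 3.2 Finite-Sample Analysis

In our notation, Theorem 6 of Maillard et al. (2010) says the following. If
$$n\ge 73728\,\kappa^2\big(2d\log2+\log(8/\delta)\big), \tag{2}$$
then with probability at least $1-\delta$ the minimizer $f_{\hat\alpha}$ of $\mathcal B_n$ over $\mathcal F$ exists and satisfies
$$\mathcal B(f_{\hat\alpha})\le\mathcal B_n(f_{\hat\alpha})+96\sqrt2\,(2\kappa+1)^2R_{\max}^2\sqrt{\frac{2d\log2+6\log(8/\delta)}{n}}. \tag{3}$$
The right side of (2) is their $n^\pi(\nu,\delta/2)$, since $4(96\sqrt2)^2=73728$.

We need two lemmas. The first is Hoeffding's inequality for vectors, proved in Appendix A.

**Lemma 1** *Let $Z_1,\dots,Z_n$ be independent mean-zero random vectors in a Euclidean space, with $\|Z_i\|\le1$. For every $t>0$,*
$$\Pr\Big(\Big\|\frac1n\sum_{i=1}^nZ_i\Big\|>t\Big)\le2e^{-nt^2/2}.$$

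The second says that the true residual grows quadratically.

**Lemma 2** *Under Assumption 1, every $\alpha\in\mathbb R^d$ satisfies*
$$\|\theta_\alpha\|^2\le2\kappa\,\mathcal B(f_\alpha)+(2\kappa+1)R_{\max}^2 .$$

**Proof** The definitions of $\nu$ and $C^\pi(\mu)$ give $\nu\|\alpha\|^2\le\|f_\alpha\|_\mu^2\le\big(\frac{C^\pi(\mu)}{1-\gamma}\big)^2\|(I-\gamma P^\pi)f_\alpha\|_\mu^2$, so
$$L^2\|\alpha\|^2\le\kappa\,\|(I-\gamma P^\pi)f_\alpha\|_\mu^2. \tag{4}$$
Since $(I-\gamma P^\pi)f_\alpha=(f_\alpha-\mathcal T^\pi f_\alpha)+R^\pi$, the right side is at most $2\kappa\mathcal B(f_\alpha)+2\kappa R_{\max}^2$. Add $R_{\max}^2$ to both sides. ■

The main theorem follows directly.

**Theorem 3** *Let Assumption 1 hold, let $\delta\in(0,1)$, and let $n\ge512\,\kappa^2\log(2/\delta)$. With probability at least $1-\delta$, $\mathcal B_n$ has a unique minimizer $f_{\hat\alpha}$ in $\mathcal F$, and*
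$$|\mathcal B(f_{\hat\alpha})-\mathcal B_n(f_{\hat\alpha})|\le8\sqrt2\,(4\kappa+1)R_{\max}^2\sqrt{\frac{\log(2/\delta)}{n}} .$$

**Proof** Put $\varepsilon=\sqrt{32\log(2/\delta)/n}$. The condition on $n$ says that $\kappa\varepsilon\le1/4$. Since $\|U_iU_i'^\top\|\le2$, Lemma 1 applies to $Z_i=(U_iU_i'^\top-M)/4$. Taking $t=\varepsilon/4$ shows that $\|M_n-M\|\le\varepsilon$ with probability at least $1-\delta$. On this event, (1) gives
$$|\mathcal B(f_\alpha)-\mathcal B_n(f_\alpha)|\le\varepsilon\|\theta_\alpha\|^2\qquad\text{for all }\alpha\in\mathbb R^d. \tag{5}$$
Replacing $\mathcal B$ by $\mathcal B_n$ in Lemma 2 thus costs at most $2\kappa\varepsilon\|\theta_\alpha\|^2\le\frac12\|\theta_\alpha\|^2$. Moving this term to the left yields
$$\|\theta_\alpha\|^2\le4\kappa\,\mathcal B_n(f_\alpha)+(4\kappa+2)R_{\max}^2\qquad\text{for all }\alpha\in\mathbb R^d. \tag{6}$$
As $\|\theta_\alpha\|^2\ge L^2\|\alpha\|^2$, the quadratic polynomial $\alpha\mapsto\mathcal B_n(f_\alpha)$ has a positive definite leading part, and hence a unique minimizer $\hat\alpha$. Finally, $\mathcal B_n(f_{\hat\alpha})\le\mathcal B_n(0)\le R_{\max}^2$, so (6) gives
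$$\|\theta_{\hat\alpha}\|^2\le2(4\kappa+1)R_{\max}^2. \tag{7}$$
Substitute (7) into (5). ■

Condition (2) implies the sample-size condition of Theorem 3, and $4\kappa+1\le(2\kappa+1)^2$. Theorem 3 therefore implies (3), with the original constants and over the whole original range of $n$.

**Remark 1** The error term is linear in $\kappa$, whereas that of (3) is quadratic. The explicit dependence on $d$ has also gone from both the error term and the sample size. The dimension still enters through $\kappa$, because $\nu\le L_{\max}^2/d$.

**Remark 2** Maillard et al. (2010, Remark 1) ask whether $\mathcal B(f_{\hat\alpha})\le c\,\mathcal B_n(f_{\hat\alpha})+O(\log n/n)$ can hold for some constant $c>1$. In general it cannot. Take $\mathcal X=\{-1,1\}$, let $\mu$ and each $P^\pi(\cdot|x)$ be uniform, and let $R^\pi(x)=\phi(x)=x$. Then $\nu=C^\pi(\mu)=1$, so $f_{\hat\alpha}$ exists with probability tending to one. Whenever it exists,
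$$\mathcal B_n(f_{\hat\alpha})\le\mathcal B_n(\phi)=\frac{\gamma^2}{n}\sum_{i=1}^nY_iY_i'.$$
The products $Y_iY_i'$ are independent uniform signs. By the central limit theorem, the right side is at most $-\gamma^2/\sqrt n$ with limiting probability greater than $0.15$. In that case $\mathcal B(f_{\hat\alpha})-c\,\mathcal B_n(f_{\hat\alpha})\ge c\gamma^2/\sqrt n$ for every $c>0$. The choice $c=1$ also shows that the rate in Theorem 3 is optimal.

### 3.3 Excess Residual and Approximation of $V^\pi$

A faster rate does hold if we compare with the best true residual in $\mathcal F$. It follows on the same event by the usual strong-convexity argument (see, e.g., Zhang et al., 2017).

**Theorem 4** *Under the hypotheses of Theorem 3, with probability at least $1-\delta$, its conclusions hold together with*
$$\mathcal B(f_{\hat\alpha})\le\inf_{f\in\mathcal F}\mathcal B(f)+e_n,\qquad e_n=192\,\kappa(4\kappa+1)R_{\max}^2\frac{\log(2/\delta)}{n},$$
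*and*
$$\|V^\pi-f_{\hat\alpha}\|_\mu^2\le\Big(\frac{C^\pi(\mu)}{1-\gamma}\Big)^2\mathcal B(f_{\hat\alpha})\le\Big(\frac{C^\pi(\mu)}{1-\gamma}\Big)^2\Big((1+\gamma\|P^\pi\|_\mu)^2\inf_{f\in\mathcal F}\|V^\pi-f\|_\mu^2+e_n\Big).$$

**Proof** Let $E=M-M_n$ and work on the event $\|E\|\le\varepsilon$ used above. By Lemma 2, $\mathcal B$ has a minimizer $f_{\tilde\alpha}$ in $\mathcal F$. Write $\hat\theta=\theta_{\hat\alpha}$, $\tilde\theta=\theta_{\tilde\alpha}$ and $\Delta=\mathcal B(f_{\hat\alpha})-\mathcal B(f_{\tilde\alpha})$. Since $\mathcal B(f_{\tilde\alpha})\le\mathcal B(0)\le R_{\max}^2$, Lemma 2 also gives $\|\tilde\theta\|^2\le(4\kappa+1)R_{\max}^2$.

The function $(I-\gamma P^\pi)f_{\tilde\alpha}$ is the orthogonal projection of $R^\pi$ onto $(I-\gamma P^\pi)\mathcal F$ in $L^2(\mu)$. Hence $\Delta=\|(I-\gamma P^\pi)f_{\hat\alpha-\tilde\alpha}\|_\mu^2$, and (4) gives $\|\hat\theta-\tilde\theta\|^2\le\kappa\Delta$. Using $\mathcal B_n(f_{\hat\alpha})\le\mathcal B_n(f_{\tilde\alpha})$, we obtain
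$$\Delta\le\hat\theta^\top E\hat\theta-\tilde\theta^\top E\tilde\theta=(\hat\theta-\tilde\theta)^\top E\hat\theta+\tilde\theta^\top E(\hat\theta-\tilde\theta)\le\varepsilon\sqrt{\kappa\Delta}\,\big(\|\hat\theta\|+\|\tilde\theta\|\big).$$
By (7) and $(1+\sqrt2)^2\le6$, it follows that $\Delta\le6\kappa(4\kappa+1)R_{\max}^2\varepsilon^2=e_n$. The remaining inequalities follow by taking norms in $\mathcal T^\pi f-f=(I-\gamma P^\pi)(V^\pi-f)$ and in $V^\pi-f=(I-\gamma P^\pi)^{-1}(\mathcal T^\pi f-f)$. ■

Because $\kappa\varepsilon\le1/4$, we have $e_n\le6\sqrt2\,(4\kappa+1)R_{\max}^2\sqrt{\log(2/\delta)/n}$. This is smaller than the estimation term in Theorem 7 of Maillard et al. (2010), so that theorem follows as well.

## 4. Bellman Residual Minimization for Policy Iteration

Policy iteration starts from a bounded function $V_0$. At step $k=1,\dots,K$, it takes a policy $\pi_k$ that is greedy for $V_{k-1}$, draws $n$ fresh tuples under $\pi_k$, and lets $V_k$ minimize the resulting empirical residual over $\mathcal F$. We now write $\mathcal B^\pi$ and $\kappa_\pi$ to show the dependence on the policy.

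**Corollary 5** *Let Assumption 1 hold for every policy, let $\delta\in(0,1)$, and let $n\ge512\sup_\pi\kappa_\pi^2\log(2K/\delta)$. With probability at least $1-\delta$, all $K$ iterates are well defined and satisfy*
$$\mathcal B^{\pi_k}(V_k)\le\inf_{f\in\mathcal F}\mathcal B^{\pi_k}(f)+192\,\kappa_{\pi_k}(4\kappa_{\pi_k}+1)R_{\max}^2\frac{\log(2K/\delta)}{n}.$$

**Proof** Condition on the data of the first $k-1$ steps, and suppose that these steps succeeded. Then $\pi_k$ is fixed, and Theorem 4 shows that step $k$ fails with conditional probability at most $\delta/K$. Sum over the index of the first failure. ■

Maillard et al. (2010, Theorem 8) bound the loss of the final policy by inserting a weaker form of Corollary 5 into an error-propagation inequality of Antos et al. (2008). That step is deterministic, and we do not revisit it. Corollary 5 supplies all of its statistical input, with $O(1/n)$ in place of $O(1/\sqrt n)$.

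## 5. Conclusion and Comparison with Earlier Proofs

Apart from the unbiasedness of $\mathcal B_n$, the one step we keep from Maillard et al. (2010) is the elementary inequality (4), which is their Lemma 2 and was rederived above. Their two chaining bounds (Lemmas 1 and 3) are replaced by (5), which is Cauchy–Schwarz applied to one sample mean. Their eigenvalue estimate and their analysis of the normal equations (Lemma 4 and Corollary 5) are replaced by (6), which gives both the existence and the size of the minimizer.

One could instead replace the chaining by Rademacher bounds in the manner of Duan et al. (2021). That route uses symmetrization, contraction and a bounded-differences inequality, and it still needs a separate argument to confine the minimizer. The proof of Theorem 3, including the appendix, rests only on Cauchy–Schwarz, convexity and Markov's inequality. It does rely on the linearity of $\mathcal F$, whereas Rademacher bounds also apply to bounded nonlinear classes.

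## Appendix A. Proof of Lemma 1

We apply the chord argument of Hoeffding (1963) to the hyperbolic cosine of the norm, the function used by Pinelis (1994).

**Step 1: Add one vector.** The function $g(w)=\cosh(t\sqrt w)=\sum_{k\ge0}t^{2k}w^k/(2k)!$ is increasing and convex on $[0,\infty)$. Fix a vector $s$ of norm $a$, and put
$$W=a^2+2\langle s,Z_i\rangle+1\ \ge\ \|s+Z_i\|^2 .$$
The variable $W$ lies in $[(a-1)^2,(a+1)^2]$, and its mean $a^2+1$ is the midpoint of this interval. Bounding $g$ by its chord over the interval gives
$$\mathbb E\cosh(t\|s+Z_i\|)\le\mathbb E\,g(W)\le\frac{\cosh(t(a-1))+\cosh(t(a+1))}{2}=\cosh(t\|s\|)\cosh t .$$

**Step 2: Iterate.** Let $S_i=Z_1+\dots+Z_i$ and $S_0=0$. By independence, Step 1 applies conditionally with $s=S_{i-1}$. Hence $\mathbb E\cosh(t\|S_n\|)\le(\cosh t)^n\le e^{nt^2/2}$. Markov's inequality now gives
$$\Pr(\|S_n\|>nt)\le\frac{e^{nt^2/2}}{\cosh(nt^2)}\le2e^{-nt^2/2}.\qquad■$$
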